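\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sd}{\mathbin{\triangle}}
\title{The Divisors Needed for Computing a Determinant\\ through Its Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider algorithms that reach the determinant of order $n$ one minor at a
time. A step may use any identity that divides a linear combination of products
of at most $g+1$ known minors by the $g$-th power of one known minor, and the
cost is the number of terms. Up to factors polynomial in $n$, the least cost is
$2^{\Theta(n-t)}$ when the divisors have order at most $t$, and
$2^{\Theta(n/(q+1))}$ when at most $q$ different divisors are used. So an
algorithm of this kind with polynomial cost needs $\Omega(n/\log n)$ divisors,
one of them of order $n-O(\log n)$. For $t=o(n)$ the least cost is $2^{n+o(n)}$,
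as for expansion by minors.
\end{abstract}

\section{Introduction}

There are two classical ways to compute a determinant so that all stored results
are minors of the given matrix. Expansion by minors needs no division, but takes
about $n2^{n-1}$ multiplications. The methods of Dodgson \cite{Dod} and Bareiss
\cite{Bar}, and the one-pass and combined methods of Malaschonok \cite{Mal},
take $O(n^3)$ operations, but divide by minors of almost every order. These
divisors have a price. None of them may be zero or a zero divisor, and over a
polynomial ring the last ones are nearly as long as the answer. For polynomials
in many variables the expansion is often the faster method \cite{GJ76,KS}.

In \cite{Mal} row expansions are mixed with exact divisions, and the number of
divisions falls from about $n^3/3$ to about $n^3/8$. The divisors, however, stay
as large and nearly as numerous as before. We ask whether a better mixture could
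remove them. Is there a fast method that divides only by minors of order at most
$n/2$? Or one that uses only $\sqrt n$ different divisors?

The closest earlier results concern methods with no division. Gentleman and
Johnson \cite{GJ74} showed that expansion one row at a time is optimal in a
class of minor expansions. Jerrum and Snir \cite{JS} proved that a monotone
computation of the permanent takes $n(2^{n-1}-1)$ multiplications. Their argument
follows the monomials through the computation, and does not apply to exact
division, where monomials cancel. We know of no earlier exponential bound that
allows it. Some restriction on the intermediate results is essential: without
one, the determinant can be found in polynomial time with no division at all
\cite{Ber}, and even at the cost of matrix multiplication \cite{Vil}.

We answer the question for the class of \emph{minor algorithms}, defined in
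Section~2. It contains expansion by minors and the methods of
\cite{Dod,Bar,Mal}. It allows every homogeneous quadratic identity between
minors, as well as Sylvester's identity, and the divisors may lie anywhere in
the matrix. The size of an algorithm is the number of its inputs and terms. We
obtain the following for this class.

\smallskip
\noindent 1. If a minor is at least $d$ row and column exchanges away from all
inputs and all divisors, then its computation has size $2^{\Omega(d)}$
(Section~5). For identities that exchange a single element, such as those of
\cite{Mal}, the size is at least $(4/3)^d$ (Section~4).

\noindent 2. With divisors of order $o(n)$, the size is at least $2^{n-o(n)}$
(Section~6).

\noindent 3. With divisors of order at most $t$, polynomial size is possible if
and only if $t\ge n-O(\log n)$ (Sections~3 and~7).

\noindent 4. With at most $q$ different divisors, polynomial size is possible if
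and only if $q=\Omega(n/\log n)$ (Sections~3 and~7).

\section{Minor algorithms}

Let $A=(a_{ij})$ be a matrix of order $n\ge2$ whose entries are independent
variables over a field $F$ of any characteristic. Put $E=\{1,\dots,2n\}$. For an
$n$-element set $I\subset E$, let $p_I$ be the determinant of the columns $I$ of
the $n\times 2n$ matrix $(1_n\,|\,A)$. Up to sign, the $p_I$ are exactly the
minors of $A$, and we also speak of ``the minor $I$''. The set
$E_0=\{1,\dots,n\}$ gives the minor $1$ of order zero, and $E_1=E\setminus E_0$
gives $\det A$.

The \emph{distance} between two minors is
\[
\rho(I,J)=|I\setminus J|=\tfrac12|I\sd J|,
\]
where $\sd$ is the symmetric difference. It is half the number of rows and
columns of $A$ that belong to just one of the two minors. The order of $I$ is
$\rho(I,E_0)$. Hence the distance between two minors is at least the difference
of their orders and at most their sum.

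A \emph{minor algorithm} is a list of different minors. It starts with the
$n^2+1$ \emph{initial} minors, those of order $0$ and $1$. Every further minor
$I$ comes with a \emph{step}, that is, an identity
\begin{equation}\label{step}
p_J^{\,g}\,p_I=\sum_{\alpha=1}^{h}c_\alpha\,
p_{K_{\alpha0}}p_{K_{\alpha1}}\cdots p_{K_{\alpha g}},
\qquad g\ge1,\quad c_\alpha\in F,
\end{equation}
in which the \emph{divisor} $J$ and all the \emph{factors} $K_{\alpha l}$ precede
$I$ in the list. The identity is otherwise arbitrary, and $g$ may change from
step to step. Factors equal to $1$ are allowed. In particular, the steps with
$J=E_0$ include all polynomial expressions in earlier minors.

The \emph{size} $s$ is the number of initial minors plus the total number of
terms in all steps. The list has at most $s$ members. Since the minors of
positive order are distinct irreducible polynomials, every step has $h\ge2$. So
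evaluating the steps as written takes at least $(s-n^2-1)/2$ additions. A method
that chooses pivots by testing minors for zero follows one fixed list on $A$,
and our bounds apply to that list.

We call a step \emph{simple} if it is a Pl\"ucker relation
\begin{equation}\label{simple}
p_J\,p_I=\sum_{y\in Y}\pm\, p_{I\sd\{x,y\}}\;p_{J\sd\{x,y\}},
\end{equation}
where $Y$ is one of the sets $I\setminus J$, $J\setminus I$, and $x$ is a fixed
element of the other. For $J=E_0$ this is expansion along a row or a column. For
$\rho(I,J)=2$ it is the three-term rule. All steps of the three algorithms
compared in \cite{Mal} are of these two kinds.

About general steps we need one fact. A \emph{pairing} for the step (\ref{step})
is a partition of $I\sd J$ into pairs, each with one element in $I\setminus J$
and one in $J\setminus I$.

\begin{lemma}\label{pair}
For every pairing, the step {\rm(\ref{step})} has a term with factors
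$J\sd S_0,\dots,J\sd S_g$, where the $S_l$ are disjoint unions of pairs, possibly
empty, and $S_0\cup\dots\cup S_g=I\sd J$.
\end{lemma}

\begin{proof}
A generic $n\times2n$ matrix can be written as $B(1_n\,|\,A')$ with $B$
invertible. Both sides of (\ref{step}) have degree $g+1$ in the $p$'s. So
(\ref{step}) holds for the maximal minors of this matrix, and therefore for
those of any $n\times 2n$ matrix over a polynomial ring over $F$.

Distribute the $n$ unit vectors among the elements of $I\cap J$ and the pairs.
An element of $I\cap J$ takes its vector as its column. If the pair $\{x,y\}$,
with $x\in I$ and $y\in J$, has received the vector $v$, let column $y$ be $v$
and column $x$ be $\xi_xv$, where $\xi_x$ is a new variable. Let all other
columns be zero.

Now $p_K=0$ unless $K=J\sd S$ for a union of pairs $S$, and in that case
$p_K=\pm\prod_{x\in S\cap I}\xi_x$. The left side of (\ref{step}) becomes
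$\pm\prod_{x\in I\setminus J}\xi_x$. Each term on the right becomes a multiple of
a monomial, so one of them is a nonzero multiple of this monomial.
\end{proof}

\section{Staged algorithm}

The upper bounds come from the multistep elimination of Bareiss \cite{Bar}, with
expansion by minors inside each stage.

Let $\delta^k$ be the corner minor of order $k$, with $\delta^0=1$. For
$R,C\subset\{k+1,\dots,n\}$ of equal size, let $[R,C]_k$ be the minor obtained by
bordering $\delta^k$ with the rows $R$ and the columns $C$. By Sylvester's
identity, the determinant of the elements $[i,j]_k$, $i\in R$, $j\in C$, equals
$(\delta^k)^{|R|-1}[R,C]_k$. Expanding it along a row $i\in R$, we get
\begin{equation}\label{stage}
\delta^k\,[R,C]_k=\sum_{j\in C}\pm\,[i,j]_k\,
[R\setminus\{i\},C\setminus\{j\}]_k .
\end{equation}
This is a simple step with $|C|$ terms.

Choose numbers $0=k_0<k_1<\dots<k_{q+1}=n$. A stage leads from $k=k_l$ to
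$k'=k_{l+1}=k+b$. At its start, $\delta^k$ and all $[i,j]_k$ are known.

In the first part of the stage, for $r=2,\dots,b$, we compute
$[\{k+1,\dots,k+r\},C]_k$ for all $r$-element sets $C$ with at most one element
greater than $k'$. We use (\ref{stage}) with $i=k+r$. This takes at most
$(n-k'+1)\,b\,2^b$ terms, and after it $\delta^{k'}$ is known.

In the second part, for all $i,j>k'$, we compute
\[
[i,j]_{k'}=[\{k+1,\dots,k',i\},\{k+1,\dots,k',j\}]_k
\]
by (\ref{stage}) along the row $i$. This takes $(n-k')^2(b+1)$ terms.

The only divisors other than $1$ are $\delta^{k_1},\dots,\delta^{k_q}$. If we take
$q=t$ and $k_l=l$ for $l\le t$, they have order at most $t$, and
\begin{equation}\label{upt}
s\le n^2+1+2\sum_{k=1}^{t}(n-k)^2+(n-t)2^{n-t}\le n^3+(n-t)2^{n-t}.
\end{equation}
If instead we take $q+1$ stages of nearly equal length, then
\begin{equation}\label{upq}
s\le 3n^3+n^2\,2^{\lceil n/(q+1)\rceil}.
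\end{equation}

\section{Evaluation of the size, case of simple steps}

Fix a minor $T$ of the list. For any minor $I$ put $Z(I)=I\sd T$, so that
$|Z(I)|=2\rho(I,T)$. If $T$ is the determinant, $Z(I)$ consists of the rows and
columns missing from $I$.

An algorithm need not approach $T$ steadily. It may obtain a minor from others of
the same or of higher order, and it may do so many times in succession. We
therefore do not count order by order. We choose a random family of minors that
always contains $T$, and show that no minor is likely to be the first member of
this family in the list.

\begin{theorem}\label{thsimple}
Let a minor algorithm with simple steps compute $T$, and let all its initial
minors and divisors be at distance at least $d$ from $T$. Then its list contains
at least $(4/3)^d$ minors.
\end{theorem}

\begin{proof}
Let $G\subset E$ contain each element independently with probability $1/4$. Put
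\[
\Phi(I)=|Z(I)\cap G|-\tfrac12|Z(I)|,
\]
and call $I$ \emph{rich} if $\Phi(I)\ge0$. Since $T$ is rich, the list always has
a first rich minor. It suffices to show that a given $I$ is this minor with
probability at most $(3/4)^d$.

Let $j=\rho(I,T)$. By Markov's inequality,
\[
\Pr(I\text{ is rich})\le \mathbb E\,3^{\Phi(I)}=(3/2)^{2j}\,3^{-j}=(3/4)^j .
\]
This settles the case $j\ge d$.

If $j<d$, then $I$ is not initial, so it comes with a step (\ref{simple}). The set
$Y'=Y\setminus Z(I)$ is either $(I\cap T)\setminus J$ or $J\setminus(I\cup T)$. In
both cases
\[
|Y'|\ge\rho(J,T)-\rho(I,T)\ge d-j .
\]
Suppose that $y\in Y'\cap G$. The minor $I'=I\sd\{x,y\}$ precedes $I$. The set
$Z(I')$ is obtained from $Z(I)$ by adding $y$, which raises $\Phi$ by $1/2$, and by
adding or removing $x$, which changes $\Phi$ by $\pm1/2$. Thus
$\Phi(I')\ge\Phi(I)$.

So if $I$ is the first rich minor, then $I$ is rich and $Y'\cap G=\emptyset$. These
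two events are independent, because $Y'$ and $Z(I)$ are disjoint. Their joint
probability is at most $(3/4)^j(3/4)^{d-j}=(3/4)^d$.
\end{proof}

\section{Evaluation of the size, general case}

A general step may have no factor adjacent to $I$. It may offer only minors
$I\sd S$ with large sets $S$, and we need one such $S$ to meet the random set much
more than on average. This must fail only with exponentially small probability.
The next lemma makes that possible. Its proof combines a choice of $H$ in the
manner of G\"o\"os, Lovett, Meka, Watson and Zuckerman \cite{GLMWZ} with an encoding
in the manner of Kleitman and Winston \cite{KW}. Related statements about random
sets are proved in \cite{ALWZ}.

Let $\mathcal G$ be a nonempty family of subsets of a set $U$. Call $S\subset U$
\emph{poorly covered} if $|S\cap G|<|S|/4$ for all $G\in\mathcal G$. The empty set
is not poorly covered. We shall use the inequality
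\begin{equation}\label{binom}
\sum_{v\le x}\binom Nv\le(eN/x)^x,\qquad 0<x\le N .
\end{equation}

\begin{lemma}\label{cover}
Let $|U|=2m$. Let $G\subset U$ contain each element independently with probability
$1/16$, and let $\mu=\Pr(G\in\mathcal G)>0$. Then there is a set $H\subset U$ with
$|H|\le61\ln(1/\mu)$ such that, for $1\le i\le m$, at most $(2^{33}m/i)^{i/2}$
subsets of $U\setminus H$ of size $2i$ are poorly covered.
\end{lemma}

\begin{proof}
Choose $H$ to maximize
\[
(64/61)^{|H|}\,\Pr(G\cap H=\emptyset\mid G\in\mathcal G).
\]
The maximum is at least $1$, the value at $H=\emptyset$, and at most
$(60/61)^{|H|}/\mu$. Since $\ln(61/60)\ge1/61$, the bound on $|H|$ follows. Let $\nu$
be the distribution of $G$ under the conditions $G\in\mathcal G$ and
$G\cap H=\emptyset$. By maximality,
\begin{equation}\label{dense}
\nu(G\cap W=\emptyset)\le(61/64)^{|W|}\qquad\text{for all }W\subset U\setminus H .
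\end{equation}

Order the set $U$. Given a poorly covered $S\subset U\setminus H$ of size $2i$, we
build two sets $V$ and $W$, both empty at first. Let $\mathcal E$ denote the event
that $V\subset G$ and $W\cap G=\emptyset$. At each move we apply the first of the
following rules that is applicable, and we stop when neither is.

\smallskip
(a) If some $z\in U\setminus(H\cup V\cup W)$ has $\nu(z\in G\mid\mathcal E)<1/32$,
add the least such $z$ to $W$.

(b) If $S\setminus(V\cup W)$ is not empty, add its least element to $V$.
\smallskip

Rule (a) multiplies $\nu(\mathcal E)$ by at least $62/64$, and rule (b) by at least
$1/32$. By (\ref{dense}), at the end
\[
0<(1/32)^{|V|}(62/64)^{|W|}\le\nu(\mathcal E)\le(61/64)^{|W|}.
\]
Hence $|W|\le62\ln32\cdot|V|\le215|V|$. Also, some member of $\mathcal G$ contains
$V$. As $V\subset S$ and $S$ is poorly covered, $|V|<i/2$. So $S$ lies in the set
$V\cup W$, which has at most $108i$ elements.

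Rule (a) does not refer to $S$, and the elements enter $V$ in increasing order.
Therefore the final $V$ determines all the moves, and so determines $W$. The
number of possible $S$ is at most
\[
\binom{108i}{2i}\sum_{v\le i/2}\binom{2m}{v}
\le(54e)^{2i}(4em/i)^{i/2}\le(2^{33}m/i)^{i/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thgeneral}
There is an absolute constant $c>0$ with the following property. Let a minor
algorithm compute $T$, and let all its initial minors and divisors be at distance
at least $d$ from $T$. Then its size is at least $2^{cd}/3$.
\end{theorem}

\begin{proof}
We make no attempt to optimize, and take $\varepsilon=2^{-39}$ and
$c=\varepsilon/2$. Suppose that $s<2^{cd}/3$.

Let $G=G_1\cup G_2$, where $G_1,G_2\subset E$ are independent and each contains every
element independently with probability $1/16$. Put
\[
\Psi(I)=|Z(I)\cap G|-\tfrac14|Z(I)|,
\]
and now call $I$ rich if $\Psi(I)\ge0$. We shall show that every $I$ in the list
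satisfies
\begin{equation}\label{first}
\Pr(I\text{ is the first rich minor})\le3e^{-d/12200}.
\end{equation}
Since $T$ is rich, this gives $s\ge e^{d/12200}/3$, a contradiction.

Let $j=\rho(I,T)$. An element lies in $G$ with probability less than $1/8$, so
\[
\Pr(I\text{ is rich})\le\mathbb E\,2^{\Psi(I)}
\le\bigl(\tfrac98\cdot2^{-1/4}\bigr)^{2j}\le e^{-j/10}.
\]
This proves (\ref{first}) for $j\ge d/200$.

Let $j<d/200$. Then $I$ comes with a step (\ref{step}). Put
\[
P=I\setminus J,\qquad Q=J\setminus I,\qquad U=P\cup Q,\qquad m=|P|=|Q| .
\]
We have $m\ge d-j>d/2$. Therefore $|Z(I)|<m/50$, and the step has fewer than
$2^{\varepsilon m}/3$ terms. Say that the step \emph{fails} if it has no factor
$I\sd S$ with $S\subset U$ and $\Psi(I\sd S)\ge\Psi(I)$. This event depends only on
$G\cap U$, and it occurs whenever $I$ is the first rich minor.

By Chernoff's bound, with probability at least $1-2e^{-m/128}$ we have
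\begin{equation}\label{many}
|G_1\cap P|\ge m/32,\qquad |G_1\cap Q|\ge m/32 .
\end{equation}
Fix such a $G_1$. Let $\mathcal G$ be the family of sets $G_2\cap U$ for which the step
fails, and let $\mu$ be its probability. For (\ref{first}) it is enough to prove
that $\mu<e^{-m/6100}$. Assume the contrary, and take the set $H$ of
Lemma~\ref{cover}. Then $|H|\le m/100$. We construct a pairing to which
Lemma~\ref{pair} will be applied.

\smallskip
\emph{Reserved pairs.} The set $X=H\cup(Z(I)\cap U)$ has fewer than $m/32$ elements.
By (\ref{many}), $|(G_1\cap Q)\setminus X|\ge|X\cap P|$, and the same holds with $P$
and $Q$ interchanged. So we can pair the elements of $X$ with distinct elements of
$G_1\setminus X$ on the opposite side. Fix these pairs and call them reserved. The
remaining set $U'$ is disjoint from $H$ and from $Z(I)$, and it has $m'\ge m/2$
elements on each side.

\smallskip
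\emph{Free pairs.} Pair the two sides of $U'$ uniformly at random, and call these
pairs free. A given subset of $U'$ of size $2i$ is a union of free pairs with
probability at most
\begin{equation}\label{union}
\binom{m'}{i}^{-1}\le(2i/m)^i .
\end{equation}
We exclude two events.

The first is that some union of at most $\varepsilon m$ free pairs is poorly
covered. By Lemma~\ref{cover} and (\ref{union}), its probability is at most
\[
\sum_{1\le i\le\varepsilon m}(2^{35}i/m)^{i/2}\le\sum_{i\ge1}4^{-i}=\tfrac13 .
\]

For the second, consider the terms with factors $J\sd S_0,\dots,J\sd S_g$ in which
the $S_l$ are disjoint and cover $U$. Call such a term \emph{remote} if
$|U'\setminus S_l|>2\varepsilon m$ for all $l$. For each remote term we can fix a union
$D$ of some of the sets $S_l\cap U'$ such that $D$ and $U'\setminus D$ both have at
least $2\varepsilon m$ elements. Indeed, if one of these sets has at least
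$2\varepsilon m$ elements, we take it. Otherwise we add them one at a time until this
size is reached, and then $|D|<4\varepsilon m$.

The set $D$ is a union of free pairs with probability at most $2^{-\varepsilon m}$,
because $\binom{m'}i\ge2^{\min(i,m'-i)}$. The second event is that this happens for
some remote term. Its probability is at most $1/3$.

\smallskip
\emph{The contradiction.} Take a pairing for which neither event occurs. The term
given by Lemma~\ref{pair} is then not remote. So it has a factor
$J\sd S_l=I\sd S$, where $S=U\setminus S_l$ consists of reserved pairs and of at most
$\varepsilon m$ free pairs. The set $S\cap U'$ is not poorly covered. Hence we can
choose $G_2$, with $G_2\cap U\in\mathcal G$, that contains at least a quarter of
$S\cap U'$.

For this $G_2$ we compare $\Psi(I\sd S)$ with $\Psi(I)$, using
$Z(I\sd S)=Z(I)\sd S$. The elements of $S\cap U'$ are added to $Z(I)$, and their total
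contribution is nonnegative. In each reserved pair of $S$, one element lies in
$G_1\setminus Z(I)$ and contributes $3/4$, while the other contributes at least
$-3/4$. Thus $\Psi(I\sd S)\ge\Psi(I)$. The step does not fail, contrary to
$G_2\cap U\in\mathcal G$.
\end{proof}

\section{Evaluation of the size, case of small divisors}

For small divisors we can find the base of the exponential. As in \cite{JS}, we
count the permutations for which a single term can account. Because of the
divisions, a term has to fit a permutation only approximately.

\begin{theorem}\label{thsmall}
Let $1\le t\le n/4$. A minor algorithm that computes $\det A$ with divisors of order
at most $t$ has size at least
\[
\frac{2^n}{(n+1)^2\,(7n/t)^{4t}} .
\]
\end{theorem}

\begin{proof}
Let $\sigma:E_0\to E_1$ be a bijection, and call the sets $\{x,\sigma(x)\}$
\emph{links}. Let $f(I)$ be the number of links contained in $I$. It is also the number
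of links disjoint from $I$. It does not exceed the order of $I$, and $f(E_1)=0$.

Let $I$ be the first minor of the list that has order greater than $n/2$ and
satisfies $f(I)\le t$. It comes with a step (\ref{step}), in which $f(J)\le t$. We
choose a pairing of $P=I\setminus J$ with $Q=J\setminus I$ as follows.

Every link with one element in $P$ and one in $Q$ is taken as a pair. Let $f_0$ be the
number of links in $I\cap J$. In each other link contained in $I$ we mark one element
of $P$, and in each other link contained in $J$ we mark one element of $Q$. We pair
marked elements with each other as long as possible, and complete the pairing
arbitrarily. The marked elements then lie in $\max(f(I),f(J))-f_0$ pairs.

Let $K=J\sd S$, where $S$ is a union of pairs. Then $K\subset I\cup J$, and $K$ has
exactly one element of each pair. So a link contained in $K$ lies in $I$ or in $J$,
and it either lies in $I\cap J$ or has a marked element. It follows that
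$f(K)\le\max(f(I),f(J))\le t$.

By the choice of $I$, all factors $J\sd S_l$ of the term given by Lemma~\ref{pair}
therefore have order at most $n/2$. Hence $|S_l|\le n+2t$. Since $\rho(I,J)>n/2-t$, the
set $E\setminus(P\cup Q)$ also has at most $n+2t$ elements. This set and the $S_l$ form a
partition of $E$. A link that meets each of $I$ and $J$ in exactly one element is
either a pair or is disjoint from $P\cup Q$. So the partition splits at most
$2f(I)+2f(J)\le4t$ links.

While there are four or more parts, merge the two smallest, breaking ties by a
fixed rule. Together they have at most $n$ elements. We arrive at three parts,
possibly empty, of size at most $n+2t$, which depend only on the step and the term.
Thus every $\sigma$ has a term whose three parts split at most $4t$ links.

It remains to bound the probability of this for a fixed term and a uniformly
random $\sigma$. Let part $l$ have $a_l$ elements in $E_0$ and $b_l$ in $E_1$. Colour each
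$x\in E_0$ by the part containing $\sigma(x)$. This colouring is uniform among
$n!/(b_1!\,b_2!\,b_3!)$ colourings. It must differ in at most $4t$ places from the
colouring of $x$ by its own part. By (\ref{binom}), at most $(en/2t)^{4t}$ colourings
do so.

If there is any such colouring, then $b_l\le a_l+4t$, and so $b_l\le n/2+3t$. The
expansion of $(b_1+b_2+b_3)^n=n^n$ has at most $(n+1)^2$ summands, and the one with
exponents $b_1,b_2,b_3$ is the largest. Hence
\[
\frac{n!}{b_1!\,b_2!\,b_3!}\ge\frac1{(n+1)^2}\Bigl(\frac n{n/2+3t}\Bigr)^n
\ge\frac{2^ne^{-6t}}{(n+1)^2}.
\]
As $e^{5/2}/2<7$, the probability is at most $2^{-n}(n+1)^2(7n/t)^{4t}$. The number of
terms is at least the reciprocal of this.
\end{proof}

\section{Evaluation of the order and the number of the divisors}

We now apply these bounds to the question of the Introduction. The minor $1$ is not
counted among the divisors here.

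\begin{theorem}\label{thmain}
Let $1\le t\le n-1$ and $0\le q\le n-1$. The least size of a minor algorithm for
$\det A$, under either restriction on its divisors, obeys the bounds in the table.
The upper bounds are achieved with simple steps.
\end{theorem}

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\multicolumn{3}{|c|}{Least size of a minor algorithm}\\
\hline
divisors & of order at most $t$ & at most $q$ different\\
\hline
lower bound, all steps & $\frac13\,2^{c(n-t)}$ & $\frac13\,2^{c(n-1)/(q+1)}$\\
\hline
lower bound, simple steps & $(4/3)^{n-t}$ & $(4/3)^{(n-1)/(q+1)}$\\
\hline
upper bound & $n^3+(n-t)2^{n-t}$ & $3n^3+n^22^{\lceil n/(q+1)\rceil}$\\
\hline
\end{tabular}
\end{center}

\begin{proof}
The upper bounds are (\ref{upt}) and (\ref{upq}).

Suppose that $1\le a<a+d\le n$ and that no divisor has order strictly between $a$ and
$a+d$. Let $T$ be the first minor of order at least $a+d$, and cut the list after $T$.
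The divisors of the shortened algorithm precede $T$, so their orders are at most
$a$. The same is true of the initial minors. All of them are therefore at distance
at least $d$ from $T$, and Theorems~\ref{thsimple} and~\ref{thgeneral} apply.

For the first column take $a=t$ and $d=n-t$. For the second, the orders of the
divisors cut $[1,n]$ into at most $q+1$ intervals, and one of these has length
$d\ge(n-1)/(q+1)$.
\end{proof}

The proof shows a little more. In a minor algorithm of size $s$ for $\det A$, the
orders of the divisors leave no gap longer than $O(\log s)$ anywhere between $1$ and
$n$.

\section{Conclusion}

A minor algorithm of polynomial size must divide by a minor of order $n-O(\log n)$,
and it must use $\Omega(n/\log n)$ different divisors. The staged algorithm with
stages of length about $\log_2n$ meets both bounds and has size $O(n^3)$. With
divisors of order $o(n)$, Theorem~\ref{thsmall} and (\ref{upt}) give the least size
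$2^{n+o(n)}$, so such divisions do not lower the base of expansion by minors.

Two questions remain open. We do not know whether the base $2$ in (\ref{upt}) is
optimal when $t$ is proportional to $n$. Our proofs also do not cover steps outside
the form (\ref{step}), such as those that divide by a product of several different
minors at once.

\end{document}
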